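# A SHORT PROOF OF THE ERROR ESTIMATES FOR THE NON-INTRUSIVE STRATIFIED RESAMPLER WITH A MARKOVIAN FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $L^2(\nu)$ error estimate of Gobet, Liu and Zubelli for their stratified regression Monte Carlo scheme, in which one root sample of $M$ paths feeds every regression. The proof uses one orthogonal projection and the exchangeability of the starting points, and no concentration inequality. Under their boundedness, Lipschitz and norm-stability assumptions, it gives their bound with its constants, as well as a sharper bound free of logarithms and of the interdependency term. We take the flow of the chain to be Markovian, meaning that its past is independent of its future. This holds in all their examples but is not stated in their theorem. A counterexample shows that the one-step estimate is false for unrestricted flows. For those we prove it with one constant enlarged.

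**Key words.** dynamic programming equations, regression Monte Carlo, resampling, exchangeability, leverage

**AMS subject classifications.** 62G08, 62G09, 65C05

## 1. Introduction.

Optimal stopping problems and time discretizations of semi-linear PDEs lead to backward equations

$$Y_N=g_N(X_N),\qquad Y_i=\mathbb E\left[g_i(Y_{i+1:N},X_{i:N})\mid X_i\right]=y_i(X_i),$$

where $X$ is a Markov chain in $\mathbb R^d$ and $z_{i:N}$ stands for $(z_i,\dots,z_N)$. Gobet, Liu and Zubelli [2] proposed to compute the functions $y_i$ from only $M$ observed paths. Their non-intrusive stratified resampler (NISR) extracts the noise of these paths, replays it from new starting points in each of $K$ strata, and runs a truncated least squares regression in each stratum. Their main result, [2, Theorem 3.4], bounds the error with a statistical term that does not depend on $K$.

The proof in [2] follows the pattern of [5, Chapter 11], [4] and [3]. The error is first bounded in an empirical norm. Two changes between empirical and true norms are then paid for by uniform deviation inequalities, which rest on covering numbers and on exponential bounds imported from [4]. We know of no other proof.

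For a single regression with i.i.d. data, a leave-one-out argument avoids these tools. It goes back to Forster and Warmuth [1], and Mourtada, Vaškevičius and Zhivotovskiy [7, Theorem 1] applied it to truncated least squares. Their theorem does not cover the NISR. There, each response involves a value function estimated from all $M$ paths, so the data are not i.i.d.

Our argument has two ingredients.

1. Given the root sample and the later regressions, the $m$-th response is a function of the $m$-th starting point alone. This function changes with $m$, but the starting points remain i.i.d.
2. This partial symmetry is enough. After the diagonal of the hat matrix is deleted, a second moment identity shows that errors in the responses pass to a new point with a loss of at most $1+1/M$. This is Step 3 in the proof of Lemma 3.2, and we have not seen it elsewhere. Steps 1 and 2 adapt [1, 7].

One hypothesis needs comment. In [2] the chain is represented by a flow, but the joint law of flows started at different dates is left unspecified. We require the past of the flow to be independent of its future (Assumption 2.3), as it is in every model considered in [2]. Some such condition is unavoidable, since [2, Theorem 3.4] is false if read with no restriction on the flow.

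The results are as follows.

- For Markovian flows we prove [2, Theorem 3.4] with its constants, through a sharper bound that needs no covering assumption (Theorem 3.1).
- For the same flows, a few more lines give [2, Theorem 4.1] on discrete backward stochastic differential equations (BSDEs), with smaller constants (Theorem 4.1).
- For unrestricted flows we give a counterexample to the one-step estimate (Proposition 5.1). We also prove that estimate with one covering constant taken over all strata together, so that it may depend on $K$ (Proposition 5.2).

Section 2 recalls the scheme. Section 3 states the main theorem, whose whole proof is Subsection 3.3. Section 4 treats BSDEs. Section 5 and the Appendix concern unrestricted flows and are not used earlier. No proof relies on a cited result.

## 2. Setting and algorithm.

### 2.1. The dynamic programming equation.

All functions are measurable. Let $X^{i,x}$ be the chain started from $x$ at date $i$. The value functions are given by $y_N=g_N$ and

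$$y_i(x)=\mathbb E\big[S_i(X^{i,x}_{i:N})\big],\qquad S_i(x_{i:N}):=g_i\big(y_{i+1}(x_{i+1}),\dots,y_N(x_N),x_{i:N}\big).\tag{2.1}$$

**Assumption 2.1** (Bounds). *Constants $B_i$ with $|y_i|\le B_i$ are given.*

These are the constants written $|y_i|_\infty$ in [2].

### 2.2. Flow and root sample.

The chain is represented as $X^{i,x}_j=\theta_{i,j}(x,U)$, with known maps $\theta_{i,j}$ and a random source $U$.

**Assumption 2.2** (Root sample). *The observed paths provide $M$ independent copies $U^1,\dots,U^M$ of $U$.*

**Assumption 2.3** (Markovian flow). *For each date $j$ there is a function $U_{[j]}$ of $U$ such that:*

- *the maps $\theta_{p,q}(\cdot,U)$, $j\le p\le q$, depend on $U$ only through $U_{[j]}$;*
- *for each $i<j$ and each $x$, the variable $\theta_{i,j}(x,U)$ is independent of $U_{[j]}$.*

This holds for the flow of any recursion $X_{p+1}=\Phi_p(X_p,U_p)$ with independent innovations $U_p$: take $U_{[j]}=(U_p)_{p\ge j}$. In particular it holds for the arithmetic Brownian, Lévy and geometric Brownian models of [2, Examples 2.1–2.3]. For the Ornstein–Uhlenbeck model [2, Example 2.4], take $U_{[j]}=(U_{p,q})_{j\le p\le q}$, which involves only Brownian increments after $t_j$.

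### 2.3. Stratification and regression.

Let $\nu$ be a probability measure and $(\mathcal H_k)_{1\le k\le K}$ a partition of $\mathbb R^d$ into sets of positive measure. Let $\nu_k$ be $\nu$ conditioned on $\mathcal H_k$. Each $\mathcal L_k$ is a $D$-dimensional vector space of functions vanishing outside $\mathcal H_k$. Write $\mathcal T_B$ for truncation to $[-B,B]$.

**Algorithm 1** (NISR regression scheme of [2]). Start from $y^{(M)}_N=g_N$. For $i=N-1,\dots,0$, define $S_i^{(M)}$ as in (2.1) with $y_j^{(M)}$ in place of $y_j$. Then, for each $k$:

1. draw $X_i^{i,k,1},\dots,X_i^{i,k,M}$ i.i.d. from $\nu_k$, independently of $U^{1:M}$ and of all previous draws;
2. set $X_j^{i,k,m}=\theta_{i,j}(X_i^{i,k,m},U^m)$ for $j>i$;
3. choose $\psi\in\mathcal L_k$ minimizing $\sum_{m=1}^M|S_i^{(M)}(X^{i,k,m}_{i:N})-\psi(X_i^{i,k,m})|^2$, breaking ties by any fixed measurable rule;
4. set $y_i^{(M)}=\mathcal T_{B_i}\psi$ on $\mathcal H_k$.

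With $|\varphi|_\mu^2:=\int\varphi^2\,\mathrm d\mu$, we use the notation

$$\mathcal E_i:=\mathbb E\big[|y_i^{(M)}-y_i|_\nu^2\big],\qquad T_i:=\sum_{k=1}^K\nu(\mathcal H_k)\inf_{\varphi\in\mathcal L_k}|y_i-\varphi|^2_{\nu_k},\qquad r:=\min(D,M).$$

## 3. Convergence analysis for the one-step equation.

In this section $g_i=g_i(y_{i+1},x_{i:N})$.

### 3.1. Standing assumptions.

The following three assumptions are those of [2].

**Assumption 3.1** (Functions $g_i$). *The function $g_i$ is $L_{g_i}$-Lipschitz in its first argument, and $C_{g_i}:=\sup|g_i(0,\cdot)|$ is finite.*

**Assumption 3.2** (Norm-stability). *For some $\underline C\ge1$, all $i<N$ and all $\varphi\in L^2(\nu)$, the following holds with $j=i+1$:*

$$\int\mathbb E\big[\varphi^2(X_j^{i,x})\big]\,\nu(\mathrm dx)\le\underline C\,|\varphi|_\nu^2.\tag{3.1}$$

The last assumption serves only to define the constants of [2]. Let $\mathcal N_1(t,\mathcal G,x^{1:M})$ be the least number of balls of radius $t$, for the seminorm $\frac1M\sum_m|g(x^m)|$, that cover a class $\mathcal G$.

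**Assumption 3.3** (Covering). *For some $\alpha\ge\frac14$, $\beta>0$ and $\gamma\ge1$, and for all $k$ and $x^{1:M}$,*

$$\mathcal N_1(t,\mathcal T_B\mathcal L_k,x^{1:M})\le\alpha(\beta B/t)^\gamma\qquad\text{whenever }0<t\le\tfrac4{15}B.\tag{3.2}$$

The constants called $c_{(3.7)}(M)$ and $c_{(3.8)}(M)$ in [2] are

$$c_1:=120\Big(1+\log(4\alpha)+\gamma\log\big((1+\tfrac\beta{16})M\big)\Big),\qquad c_2:=\tfrac{507}2\Big(1+\log(4\alpha)+\gamma\log\big((1+\tfrac{8\beta}{169})M\big)\Big).$$

### 3.2. Main result: error estimate.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3, 3.1 and 3.2 hold. Let $M\ge1$, $0\le i<N$ and $\sigma_i:=C_{g_i}+L_{g_i}B_{i+1}$. Then*

$$\mathcal E_i\le\frac{8B_i^2r}M+\left(\sqrt{T_i+\frac{\sigma_i^2r}M}+L_{g_i}\sqrt{\Big(1+\frac1M\Big)\underline C\,\mathcal E_{i+1}}\right)^2.\tag{3.3}$$

*If Assumption 3.3 also holds, then for every $\varepsilon>0$,*

$$\begin{aligned}\mathcal E_i\le{}&4(1+\varepsilon)L_{g_i}^2\underline C\,\mathcal E_{i+1}+2T_i+4c_2\frac{B_i^2}M\\&+2\Big(1+\frac1\varepsilon\Big)\frac DM\sigma_i^2+8(1+\varepsilon)L_{g_i}^2c_1\frac{B_{i+1}^2}M,\end{aligned}\tag{3.4}$$

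*and the last term may be omitted.*

Inequality (3.4) is that of [2, Theorem 3.4]. Since $\mathcal E_N=0$, iterating it gives the global bound [2, Corollary 3.1].

### 3.3. Proof of Theorem 3.1.

We first study one regression whose responses carry both a centered noise and a perturbation.

**Lemma 3.2.** *Let $Z_1,\dots,Z_M$ be i.i.d. with law $\mu$, and let $V$ be a random element independent of $Z_{1:M}$. Consider the responses*

$$R_m=y(Z_m)+\xi_m+w_m,\qquad w_m=F_m(Z_m,V),$$

*where $y$ and $F_m$ are deterministic, $|y|\le B$, and the $F_m$ are bounded. Assume that, given $Z_{1:M}$, the $\xi_m$ are centered and uncorrelated, with variances at most $\sigma^2$. Let $\psi$ be a least squares fit to these data in a $D$-dimensional space $\mathcal L$. Set $T:=\inf_{\varphi\in\mathcal L}|y-\varphi|_\mu^2$ and $\Delta:=\frac1M\sum_m\mathbb E[w_m^2]$. Then*

$$\mathbb E\big[|\mathcal T_B\psi-y|^2_\mu\big]\le\frac{8B^2r}M+\left(\sqrt{T+\frac{\sigma^2r}M}+\sqrt{\Big(1+\frac1M\Big)\Delta}\right)^2.$$

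No independence between the $\xi_m$ and $V$ is required.

*Proof.* Draw $Z_0\sim\mu$ independently of everything else. For a function $\varphi$, write $\vec\varphi=(\varphi(Z_m))_{0\le m\le M}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{M+1}$ onto $\{\vec\varphi:\varphi\in\mathcal L\}$, and put

$$h:=\Pi_{00}=\sum_{m=0}^M\Pi_{0m}^2\in[0,1].$$

Permuting the points $Z_{0:M}$ permutes the rows and columns of $\Pi$. Hence $\mathbb E[h]=\mathbb E[\operatorname{tr}\Pi]/(M+1)\le r/M$.

▷ *Step 1: the error at $Z_0$.* Let $\eta:=\psi(Z_0)-y(Z_0)$. By the normal equations, $\Pi$ maps the vector

$$(\psi(Z_0),R_1,\dots,R_M)=\vec y+(\eta,\xi_1+w_1,\dots,\xi_M+w_M)$$

to $\vec\psi$. Coordinate $0$ of this identity reads

$$(1-h)\eta=\underbrace{(\Pi\vec y-\vec y)_0}_{A}+\underbrace{\sum_{m=1}^M\Pi_{0m}\xi_m}_{\Gamma}+\underbrace{\sum_{m=1}^M\Pi_{0m}w_m}_{P}.$$

The truncated error $|\mathcal T_B\psi(Z_0)-y(Z_0)|$ is at most $\min(|\eta|,2B)$. Multiplying its square by $2h+(1-h)^2\ge1$ and taking expectations gives

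$$\mathbb E\big[|\mathcal T_B\psi-y|_\mu^2\big]\le8B^2\,\mathbb E[h]+\mathbb E\big[(A+\Gamma+P)^2\big].\tag{3.5}$$

▷ *Step 2: approximation and noise.* By exchangeability, for every $\varphi\in\mathcal L$,

$$\mathbb E[A^2]=\frac{\mathbb E\|\Pi\vec y-\vec y\|^2}{M+1}\le\frac{\mathbb E\|\vec\varphi-\vec y\|^2}{M+1}=|\varphi-y|_\mu^2.$$

Given $Z_{0:M}$, the term $A$ is fixed, while $\Gamma$ is centered with variance at most $\sigma^2h$. Therefore

$$\mathbb E\big[(A+\Gamma)^2\big]\le T+\sigma^2r/M.\tag{3.6}$$

▷ *Step 3: the perturbation.* For $1\le m,l\le M$, set $q_{ml}:=\mathbb E[\Pi_{0m}\Pi_{0l}w_mw_l]$. By the Cauchy–Schwarz inequality,

$$\mathbb E[P^2]=\sum_{m,l}q_{ml}\le M\sum_mq_{mm}.$$

Take $j\in\{0,\dots,M\}\setminus\{m,l\}$. Swapping $Z_0$ and $Z_j$ preserves the law of $(V,Z_{0:M})$ and leaves $w_m$ and $w_l$ unchanged. Thus

$$\mathbb E[\Pi_{jm}\Pi_{jl}w_mw_l]=q_{ml}.$$

There are $M-1$ such indices $j$ if $m\ne l$, and $M$ if $m=l$.

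Let $J:=\Pi-\operatorname{diag}(\Pi)$ and $w:=(0,w_1,\dots,w_M)$. Both $\Pi$ and $\operatorname{diag}(\Pi)$ lie between $0$ and $I$ as symmetric matrices, so $J$ has operator norm at most $1$. Since the diagonal of $J$ vanishes, expanding $\|Jw\|^2$ produces exactly the terms with $j\notin\{m,l\}$. Hence

$$M\Delta=\mathbb E\|w\|^2\ge\mathbb E\|Jw\|^2=(M-1)\sum_{m,l}q_{ml}+\sum_mq_{mm}\ge\Big(M-1+\frac1M\Big)\mathbb E[P^2].$$

As $(1+\frac1M)(M-1+\frac1M)\ge M$, we obtain $\mathbb E[P^2]\le(1+\frac1M)\Delta$. Together with (3.5), (3.6) and Minkowski's inequality, this proves the lemma. ∎

**Application to the scheme.** Fix $i$ and $k$. Take $Z_m=X_i^{i,k,m}$, and let $V$ consist of $U^{1:M}$ and all starting points of dates greater than $i$. The responses of Algorithm 1 are $y_i(Z_m)+\xi_m+w_m$, with

$$\xi_m=S_i(X^{i,k,m}_{i:N})-y_i(Z_m),\qquad w_m=(S_i^{(M)}-S_i)(X_{i:N}^{i,k,m}).$$

Given $Z_{1:M}$, the $\xi_m$ are independent, and they are centered by (2.1). Their variances are at most $\sigma_i^2$ because $|S_i|\le\sigma_i$. Each $w_m$ is a bounded function of $(Z_m,V)$, so Lemma 3.2 applies. Averaging over $k$ with weights $\nu(\mathcal H_k)$ and using Minkowski's inequality, we get

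$$\mathcal E_i\le\frac{8B_i^2r}M+\left(\sqrt{T_i+\frac{\sigma_i^2r}M}+\sqrt{\Big(1+\frac1M\Big)\Delta_i}\right)^2,\tag{3.7}$$

where $\Delta_i$ is the weighted average of the values of $\Delta$ in the strata. The Lipschitz property gives $\Delta_i\le L_{g_i}^2Q_{i,i+1}$, where for $j>i$

$$Q_{i,j}:=\sum_{k=1}^K\frac{\nu(\mathcal H_k)}M\sum_{m=1}^M\mathbb E\big[(y_j^{(M)}-y_j)^2(X_j^{i,k,m})\big].$$

Assumption 2.3 enters only now. The function $y_j^{(M)}$ is built from $U^1_{[j]},\dots,U^M_{[j]}$ and the starting points of dates at least $j$. It is therefore independent of $X_j^{i,k,m}=\theta_{i,j}(X_i^{i,k,m},U^m)$. Condition on these variables and use $\sum_k\nu(\mathcal H_k)\nu_k=\nu$. Whenever (3.1) holds for the pair $(i,j)$, this yields

$$Q_{i,j}\le\underline C\,\mathcal E_j.\tag{3.8}$$

Taking $j=i+1$ proves (3.3).

**Comparison of constants.** For $t,s,p\ge0$,

$$(\sqrt{t+s}+\sqrt p)^2\le2t+2(\sqrt s+\sqrt p)^2\le2t+2\Big(1+\frac1\varepsilon\Big)s+2(1+\varepsilon)p.\tag{3.9}$$

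Since $r\le D$ and $1+\frac1M\le2$, inequality (3.3) implies (3.4) without its last term, provided that $c_2\ge2r$.

For $M=1$ this is clear. For $M\ge2$ we have $c_2\ge2\gamma$, so it is enough to check that $\gamma\ge r$. Choose $r$ points at which the elements of $\mathcal L_1$ take arbitrary values, and complete them to $M$ points. The values of $\mathcal T_1\mathcal L_1$ at the $r$ points fill $[-1,1]^r$. Those of a ball of radius $t$ lie in a cube of side $2Mt$. Comparing volumes gives $(Mt)^{-r}\le\alpha(\beta/t)^\gamma$ for all small $t$, whence $\gamma\ge r$. Theorem 3.1 is proved. ∎

## 4. Convergence analysis for discrete BSDEs.

The multi-step equation of [4] and [2, Section 4] corresponds to

$$g_i(y_{i+1:N},x_{i:N})=g_N(x_N)+\frac1N\sum_{j=i+1}^Nf_j(y_j,x_{j:N}).$$

### 4.1. Standing assumptions.

**Assumption 4.1** (Functions $f_j$). *The function $f_j$ is $L_{f_j}$-Lipschitz in its first argument, and $C_{f_j}:=\sup|f_j(0,\cdot)|$ is finite.*

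**Assumption 4.2** (Norm-stability). *Inequality (3.1) holds for all $0\le i<j\le N$ with one constant $\underline C\geq 1$.*

### 4.2. Main result: error estimate.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3, 4.1 and 4.2 hold. Set $L_f:=\max_jL_{f_j}$, $a:=4\underline CL_f^2$ and*

$$\sigma_i:=B_N+\frac1N\sum_{j=i+1}^N(C_{f_j}+L_{f_j}B_j),\qquad\delta_i:=2T_i+\big(8B_i^2+2\sigma_i^2\big)\frac rM.$$

*Then, for $0\le i<N$,*

$$\mathcal E_i\le\delta_i+\frac{ae^a}N\sum_{j=i+1}^{N-1}\delta_j.$$

The bound of [2, Theorem 4.1], stated under Assumption 3.3, has the same form with $2a$ in place of $a$ and with $\delta_i$ replaced by

$$2T_i+\frac{4c_2B_i^2+4D\sigma_i^2}M+\frac{16c_1}{NM}\sum_{j=i+1}^{N-1}L_{f_j}^2B_j^2.$$

It follows from Theorem 4.1 because $c_2\ge2r$ and $D\ge r$.

### 4.3. Proof of Theorem 4.1.

Again $|S_i|\le\sigma_i$, so (3.7) holds with the same proof. Since $y_N^{(M)}=y_N$, the Cauchy–Schwarz inequality gives $\Delta_i\le\frac{L_f^2}N\sum_{j=i+1}^{N-1}Q_{i,j}$. Put $s_i:=\sum_{j=i}^{N-1}\mathcal E_j$. Then (3.7) and (3.8) give

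$$\mathcal E_i\le\delta_i+\frac aNs_{i+1}.$$

Thus $s_i\le\delta_i+(1+\frac aN)s_{i+1}$ with $s_N=0$, and so $s_{i+1}\le e^a\sum_{j=i+1}^{N-1}\delta_j$. Substituting this in the display gives the claim. ∎

## 5. Flows that are not Markovian.

We return to the one-step equation and drop Assumption 2.3.

### 5.1. A counterexample.

The counterpart of (3.8) in [2] is inequality (3.7) of that paper. It is derived from the covering number of a single space $\mathcal L_k$. However, $y_{i+1}^{(M)}$ is evaluated at the arrival points $X_{i+1}^{i,k,m}$, which may lie in any stratum. The following example exploits this.

**Proposition 5.1.** *For each $M\ge2$ there is a model satisfying Assumptions 2.1, 2.2 and 3.1–3.3, with*

$$D=B_0=B_1=L_{g_0}=\underline C=1,\qquad C_{g_0}=T_0=0,\qquad(\alpha,\beta,\gamma)=(1,\tfrac75,1),$$

*for which $\mathcal E_0=1$ and $\mathcal E_1\le1/M$. Hence (3.4) with $i=0$ and $\varepsilon=1$ fails for large $M$.*

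*Proof.* Take $d=1$, $N=3$, $K=M^2$, and $\nu$ uniform on $[0,1)$. The strata are the intervals $[\frac{k-1}K,\frac kK)$, the first and last being extended to half-lines. Let $\mathcal L_k=\operatorname{span}(1_{\mathcal H_k})$. Its covering number is at most $B/t+1$, which gives (3.2) with the stated constants.

Let $U=(\zeta,\zeta')$ have independent components of law $\nu$. Set

$$\theta_{0,1}(x,U)=\zeta,\qquad\theta_{1,2}(x,U)=x,\qquad\theta_{2,3}(x,U)=\begin{cases}\zeta&\text{if }x\ne\zeta,\\ \zeta'&\text{if }x=\zeta,\end{cases}$$

and define the other maps by composition. For each $x$, almost surely,

$$X^{0,x}=(x,\zeta,\zeta,\zeta'),\qquad X^{1,x}=(x,x,\zeta),\qquad X^{2,x}=(x,\zeta).$$

So these maps represent the Markov chain that jumps to a uniform point, stays there, and jumps to a new uniform point. Each transition preserves $\nu$, so $\underline C=1$. The source $U$ can be read from an observed path.

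Take all $B_i=1$ and $g_3=0$. Let $g_2$ be the indicator that $x_2$ and $x_3$ lie in the same stratum, and let

$$g_1=(2My_2-1)_+,\qquad g_0=y_1.$$

The exact solution is $y_2=1/M^2$ and $y_1=y_0=0$.

Let $n_k$ be the number of indices $m$ with $\zeta^m\in\mathcal H_k$. Almost surely no starting point equals any $\zeta^m$. On $\mathcal H_k$ the algorithm then returns $y_2^{(M)}=n_k/M$ and $y_1^{(M)}=1_{\{n_k\ge1\}}$. Hence $\mathcal E_1\le M/K=1/M$. On the other hand,

$$y_0^{(M)}=\frac1M\sum_{m=1}^My_1^{(M)}(\zeta^m)=1,$$

so $\mathcal E_0=1$. The right side of (3.4) is $O(\log M/M)$. ∎

The failure persists if the $B_i$ must be exact suprema. Take $B_3=0$ and, for $i\le2$, redefine $g_i=1$ when $x_i<0$. No resampled path visits this set, and the only change in (3.4) is that $C_{g_0}=1$.

### 5.2. An estimate for arbitrary flows.

Let $\mathcal L^\oplus:=\mathcal L_1+\dots+\mathcal L_K$. Assumption 2.3 can be dispensed with if the covering bound is applied to this space.

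**Proposition 5.2.** *Suppose that Assumptions 2.1, 2.2 and 3.1–3.3 hold, and fix $i<N$. Let $\alpha'\ge\frac14$, $\beta'>0$ and $\gamma'\ge1$. Suppose that $\mathcal L^\oplus$ satisfies (3.2) with these constants at the points $X_{i+1}^{i,k,1:M}$, almost surely and for every $k$. Then (3.4) holds with $c_1$ computed from $(\alpha',\beta',\gamma')$.*

The choice $(\alpha',\beta',\gamma')=(\max(\alpha,1)^K,K\beta,K\gamma)$ is always admissible, as one sees by covering each $\mathcal T_B\mathcal L_k$ at radius $t/K$. The proposition is proved in the Appendix.

## Appendix A. Proof of Proposition 5.2.

Inequality (3.7) and the bound $\Delta_i\le L_{g_i}^2Q_{i,i+1}$ did not use Assumption 2.3. Write $Q=Q_{i,i+1}$ and $B=B_{i+1}$, so that $Q\le4B^2$. By (3.9) and $c_2\ge2r$, it suffices to show that

$$\Big(1+\frac1M\Big)Q\le2\underline C\,\mathcal E_{i+1}+\frac{4c_1B^2}M.\tag{A.1}$$

This is immediate if $M=1$, $B=0$ or $i=N-1$. In the remaining cases we use an offset symmetrization, in the manner of Liang, Rakhlin and Sridharan [6].

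Fix $k$ and put $W_m=X_{i+1}^{i,k,m}$. These variables are i.i.d. The functions in

$$\mathcal G:=\big\{(\mathcal T_B\varphi-y_{i+1})^2/(4B^2):\varphi\in\mathcal L^\oplus\big\}$$

take values in $[0,1]$. They depend continuously on finitely many coefficients, so the suprema below are measurable. Take a cover of $\mathcal T_B\mathcal L^\oplus$ of radius $B/(4M)$ at $W_{1:M}$ and truncate its centers. This gives a cover of $\mathcal G$ of radius $1/(4M)$ by at most $n:=\alpha'(4\beta'M)^{\gamma'}$ functions with values in $[0,1]$.

Let $W'_{1:M}$ be an independent copy of $W_{1:M}$. Let $\tau_1,\dots,\tau_M$ be i.i.d. uniform on $\{1,-2\}$, independent of both samples. Use Jensen's inequality, then swap $W_m$ and $W'_m$ whenever $\tau_m=-2$:

$$\mathbb E\sup_{g\in\mathcal G}\sum_m\big(g(W_m)-2\mathbb E[g(W_1)]\big)\le\mathbb E\sup_{g\in\mathcal G}\sum_m\big(g(W_m)-2g(W'_m)\big)\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_m\tau_mg(W_m).\tag{A.2}$$

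By convexity, $e^{u/3}+e^{-2u/3}\le2$ on $[0,1]$. Given $W_{1:M}$, each center $g$ therefore satisfies $\mathbb E\exp(\frac13\sum_m\tau_mg(W_m))\le1$. By Jensen's inequality, the expected maximum of $\sum_m\tau_mg(W_m)$ over the centers is at most $3\log n$. Passing from the centers to $\mathcal G$ adds at most $\frac12$. So (A.2) is at most $1+6\log n$.

Apply this to $y_{i+1}^{(M)}\in\mathcal T_B\mathcal L^\oplus$, average over $k$, and use (3.1). Adding $Q/M\le4B^2/M$, we obtain

$$\Big(1+\frac1M\Big)Q\le2\underline C\,\mathcal E_{i+1}+\frac{4B^2}M(2+6\log n).$$

Finally, $z:=(1+\beta'/16)M\ge2$ satisfies $4\beta'M\le64z\le z^7$. Hence

$$2+6\log n\le2+6\log(4\alpha')+42\gamma'\log z\le c_1,$$

which proves (A.1). ∎
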